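# The Center of a Log-Concave Label Posterior: A Sharp Curvature Threshold for Black-Box Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

One strategy in programmatic weak supervision is to output the *center* of the plausible labelings, an average over exponentially many hard labelings. Existing methods replace this average by a neural approximation or by the mode of a log-concave relaxation. We determine when log-concavity makes the average itself computable. Consider any posterior proportional to $e^{-V}$ on the hard labelings of $N$ datapoints, where $V$ is convex and continuously differentiable on soft labelings and has curvature at most $\kappa$ along changes of a single label. For $\kappa\le 1/100$, we show that the Gibbs sampler mixes in $Ne^{O(1+\kappa^2N)}$ steps, up to a logarithmic factor. This holds for any number of classes and any number of arbitrarily dependent labeling functions. Conversely, already for two classes, every algorithm with value and gradient access to $V$ needs $e^{\Omega(\kappa^2N)}$ queries in the worst case. Polynomially many queries therefore suffice for this class exactly when $\kappa=O(\sqrt{\log N/N})$. We also show that the center is within $\kappa N/2$ of optimal in a penalized minimax game under log loss, and within total KL divergence $\kappa N/2$ of the mode of the relaxation. The positive results apply to the Bayesian Balsubramani-Freund model once its priors are tempered near the boundary.

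## 1 Introduction

In programmatic weak supervision, a *label model* turns the votes of noisy *labeling functions* (LFs) into one labeling of a dataset [Ratner et al., 2016]. The Hyper Label Model (HyperLM) of Wu et al. [2023] starts from a simple principle: decide which hard labelings are plausible given the votes, then average them. Since there are exponentially many, its authors train a network to imitate the average.

An [2025] set out to give this principle a theory. The resulting model, Bayesian Balsubramani-Freund (BBF), scores a labeling by priors on the LF accuracies and class frequencies that it induces. After one modification, its posterior is log-concave over *soft* labelings, and BBF outputs the mode. Two questions remain. Does log-concavity let us compute the average over *hard* labelings that motivated the model? And what does that average guarantee?

The first question is not answered by the theory of continuous log-concave sampling. Hard labelings are the extreme points of the set of soft labelings, so every function on them has a convex extension. Convexity can only help together with a bound on how sharply the function bends.

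Say we have $N$ datapoints and $K$ classes, and each hard labeling $z$ has posterior probability proportional to $e^{-V(z)}$. Suppose $V$ is convex and continuously differentiable on soft labelings, with second derivative at most $\kappa$ along any change of one label. We assume nothing about the number of LFs, their dependence, or the largest eigenvalue of the Hessian. Rejection sampling from the mode costs $e^{O(\kappa N)}$. We show that the true exponent is $\kappa^2N$.

1. (Weak Dependence) The variance of any sum of per-datapoint functions is at most $1+5(\kappa^2N)^{1/3}+\kappa^2N$ times the sum of their variances. The order $\kappa^2N$ cannot be improved.
2. (Fast Computation) For $\kappa\le1/100$, the Gibbs sampler mixes in $Ne^{O(1+\kappa^2N)}$ steps, up to a logarithmic factor. In particular, it takes nearly linear time when $\kappa=O(N^{-1/2})$.
3. (Statistical Guarantees) The center is minimax up to $\kappa N/2$ when the adversary pays the penalty $V$. It is also within total KL divergence $\kappa N/2$ of the mode.
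4. (Matching Lower Bound) For $K=2$ and $\kappa\le1$, value and gradient algorithms need $e^{\Omega(\kappa^2N)}$ queries in the worst case, even to find the center's preferred label on two thirds of the datapoints.
5. (Explicit Hardness) For explicitly given $V$ with $\kappa=N^{-1/2+\beta}$ and fixed $\beta\in(0,1/2)$, there is no polynomial time approximation scheme for the center unless $\mathrm{NP}=\mathrm{RP}$.

The lower bounds concern general log-concave priors, which may correlate the LF accuracies. We do not claim them for independent Beta priors.

## 2 Related Work

Adversarial label models go back to Balsubramani and Freund [2015]. Under log loss their prediction is the maximum entropy point of a polytope [An and Dasgupta, 2024], and BBF replaces the walls of this polytope by log-densities. Both compute a point of a continuous relaxation. Lacker et al. [2024] bound the error of such mean-field approximations for log-concave measures on $\mathbb R^n$. Theorem 5.1 is in the same spirit.

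Continuous log-concave measures can be sampled in polynomial time [Lovász and Vempala, 2007], and lattice points can be reached by rounding when the target varies slowly enough [Kannan and Vempala, 1997]. On the hypercube, general criteria for fast mixing bound the total influence on a site [Dobrushin, 1968] or the operator norm of a Hessian [Eldan et al., 2022, Anari et al., 2024]. Curvature $\kappa$ allows both quantities to be of order $\kappa N$. To our knowledge, no earlier polynomial time guarantee for general convex $V$ goes beyond $\kappa=O(\log N/N)$.

More is known for quadratic $V$, that is, for Ising models. Mikulincer and Sohn [2025] handle one large convex direction with curvature up to $N^{-\epsilon}$. Guo et al. [2026] and Wang [2026] give further spectral criteria, and Barvinok [2021] gives a quasi-polynomial algorithm for sparse quadratic penalties. Theorem 6.1 shows that curvature such as $N^{-1/3}$, which is harmless in the rank one quadratic case, is not harmless for general convex functions. Eldan and Shamir [2022] study concentration under a different notion of log-concavity, defined through the multilinear extension.

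Our proofs use several known ideas.

- The duplication of variables is classical [Ginibre, 1970].
- Entropy gains at random midpoints of the hypercube are due to Ollivier and Villani [2012]. The form we use, with a sequential coupling as in Marton [1996], follows Gozlan et al. [2014].
- The passage from covariance bounds to mixing is the method of spectral and entropic independence [Anari et al., 2020, Alimohammadi et al., 2021, Anari et al., 2022]. We reprove what we need.
- The extension in Lemma E.1 is an instance of smooth convex interpolation [Taylor et al., 2017].

What is new is the covariance bound for arbitrary convex $V$, the resulting exponent $\kappa^2N$, and the proof that this exponent is necessary.

## 3 Preliminaries

A soft labeling is a point $g\in\Delta_K^N$, where $g_{ij}$ is the probability of class $j$ on datapoint $i$. Hard labelings $z\in[K]^N$ are identified with the vertices of $\Delta_K^N$. We write $e_{ij}$ for the coordinate vectors and call $e_{ij}-e_{ij'}$ a *flip direction*. Log loss, entropy and total KL divergence are

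$$\ell(\eta,g)=-\sum_{i,j}\eta_{ij}\log g_{ij},\qquad H(g)=\ell(g,g),\qquad d(\eta,g)=\ell(\eta,g)-H(\eta).$$

We also use $H$ for the Shannon entropy of a distribution or random variable.

There are $W$ LFs. LF $w$ votes on $N_w$ datapoints and has accuracy $b_w(g)$ under the labeling $g$. The frequency of class $j$ is $\omega_j(g)$. Both are linear in $g$.

### 3.1 Hyper Label Model

HyperLM calls a hard labeling plausible when most LFs beat random guessing on each class. Its target is the mean of the uniform distribution on the plausible labelings. This mean is what we call a center.

### 3.2 Bayesian Balsubramani-Freund

With $L(t)=-\log t$ and all hyperparameters at least $1$, put

$$V^{bbf}(g)=\sum_{j}(\alpha_j-1)L(\omega_j(g))+\sum_w\Big[(\rho_{w1}-1)L(b_w(g))+(\rho_{w2}-1)L(1-b_w(g))\Big].\tag{1}$$

This function is convex, and BBF predicts the maximizer of $H-V^{bbf}$ [An, 2025, Equation 5]. The entropy term stands in for the logarithm of the number of hard labelings that resemble $g$. We will work with the hard labelings directly.

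## 4 The Center of a Log-Concave Posterior

### 4.1 The Posterior and Its Curvature

**Definition 4.1.** A convex, continuously differentiable $V:\Delta_K^N\to\mathbb R$ has *curvature* $\kappa>0$ if, for every $g$ and every flip direction $e$, the function $t\mapsto V(g+te)-\kappa t^2/2$ is concave on its domain. Its *posterior*, *center* and *mode* are

$$\mu(z)=\frac{e^{-V(z)}}{Z}\quad(z\in[K]^N),\qquad c=\mathbb E_\mu[z],\qquad \hat g=\arg\max_{g\in\Delta_K^N}\,[H(g)-V(g)].$$

We write $\operatorname{osc}V$ for the difference between the largest and smallest values of $V$ on hard labelings.

The main example is $V(g)=v(b(g),\omega(g))$, where $e^{-v}$ is a log-concave prior. Adding a linear function to $V$ does not change the curvature, so class scores from a feature based model can be included for free. Fixing some labels also preserves the definition. Our first result says that the labels are weakly dependent.

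**Lemma 4.2.** *Let $\psi_n=5(\kappa^2n)^{1/3}+\kappa^2n$. If $V$ has curvature $\kappa$, then for all functions $\varphi_i:[K]\to\mathbb R$,*

$$\operatorname{Var}_\mu\Big(\sum_i\varphi_i(z_i)\Big)\le(1+\psi_N)\sum_i\operatorname{Var}_\mu\big(\varphi_i(z_i)\big).$$

Here is why the square of $\kappa$ appears. After a symmetrization, we couple two random labelings and form a third by copying each label from one of the two at random. If the first two disagree on a datapoint with probability $r$, this gains entropy at least $r^2/2$ and raises the expected potential by at most $\kappa r/4$. Whatever $r$ is, the net loss is at most $\kappa^2/32$ per datapoint.

### 4.2 Computing the Center

One step of the Gibbs sampler picks a uniformly random datapoint and redraws its label from $\mu$, given all other labels. It needs $K$ evaluations of $V$.

**Theorem 4.3.** *Let $V$ have curvature $\kappa\le1/100$, and put*

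$$\Gamma=\exp\big(60(\kappa^2N)^{1/3}+4\kappa^2N\big).$$

*From any starting labeling, the law $\nu_t$ of the Gibbs sampler after $t$ steps satisfies*

$$\mathrm{KL}(\nu_t\,\|\,\mu)\le e^{-t/(\Gamma N)}\,(N\log K+\operatorname{osc}V).$$

*Consequently, for $\epsilon,\delta\in(0,1/2)$, all entries of $c$ can be estimated to within $\epsilon$, with probability at least $1-\delta$, using*

$$O\Big(\Gamma NK\,\epsilon^{-2}\,\log\frac{NK}{\delta}\,\log\frac{N\log K+\operatorname{osc}V}{\epsilon}\Big)$$

*evaluations of $V$ at hard labelings.*

When $\kappa^2N\to0$ we have $\Gamma\to1$, which is the rate for independent labels.

### 4.3 The BBF Priors

The function $L$ has unbounded curvature at $0$, and this matters. With the default $\vec\rho_w=(4,1)$ and $\vec\alpha=\vec1$ of An [2025], an LF with three votes gives positive weight exactly when one of its votes is correct. It is therefore a 3-SAT clause, and it is NP-hard to decide whether any hard labeling has positive weight.

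Fix $\xi\in(0,1/2)$. Let $L_\xi$ equal $L$ on $[\xi,1]$ and equal the tangent line of $L$ at $\xi$ on $[0,\xi]$. Using $L_\xi$ in (1) gives a *tempered* potential $V_\xi\le V^{bbf}$. The two agree whenever all arguments of $L$ are at least $\xi$.

The derivative of $L_\xi$ is $\xi^{-2}$-Lipschitz. A flip changes $b_w$ by at most $1/N_w$, and only if LF $w$ votes on that datapoint. It changes two class frequencies by $1/N$. Suppose that at most $k$ LFs vote on any datapoint, that $N_w\ge\gamma N$ for all $w$, and that $\rho_{w1}+\rho_{w2}\le s$ and $\alpha_j\le s$. Then $V_\xi$ has curvature

$$\kappa=\frac{(k+2)s}{(\xi\gamma N)^2}.$$

For fixed $\xi$ and $\gamma$, the sampler takes nearly linearly many steps whenever $ks=O(N^{3/2})$. Priors as concentrated as $N$ labeled examples have $s\approx N$. For them, the rejection sampling bound is exponential in $k$, while Theorem 4.3 allows $k=O(\sqrt N)$.

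To sample from the untempered posterior, accept a tempered sample $z$ with probability $e^{V_\xi(z)-V^{bbf}(z)}$. The acceptance rate is at least the tempered probability that all arguments of $L$ are at least $\xi$.

## 5 Statistical Analysis of the Center

The center is a Bayesian average, but it also has a worst case guarantee. No restriction on the size of $\kappa$ is needed here.

**Theorem 5.1.** *If $V$ has curvature $\kappa$, then every $\eta\in\Delta_K^N$ satisfies*

$$\ell(\eta,c)\le V(\eta)+\log Z+\kappa N/2.\tag{2}$$

*In particular, with maxima taken over hard labelings:*

1. *(Near Minimaxity)* $\ \max_z[\ell(z,c)-V(z)]\le\min_g\max_z[\ell(z,g)-V(z)]+\kappa N/2$.
2. *(Loss Certificate)* $\ \ell(\eta,c)\le H(c)+V(\eta)-V(c)+\kappa N/2$.
3. *(Center and Mode)* $\ d(\hat g,c)\le\kappa N/2$.

The game in the first claim is the Balsubramani-Freund game with the polytope replaced by the penalty $V$. The second claim bounds the loss by the entropy of the prediction, plus the extra penalty that the prior places on the truth and the curvature term. An [2025, Section 7] notes the lack of such a bound for BBF.

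The third claim justifies treating the mode as a center. In the setting of Section 4.3, with $\xi$ and $\gamma$ fixed, the divergence between them is $O(ks/N)$, summed over *all* datapoints.

## 6 Lower Bounds

We now show that convexity and curvature give nothing beyond Theorem 4.3, apart from constants and polynomial factors. A *query* returns the value and gradient of $V$ at any soft labeling.

**Theorem 6.1.** *Let $K=2$, $N\ge33$ and $0<\kappa\le1$. Consider potentials with curvature $\kappa$ and $\operatorname{osc}V\le N$ whose center has no ties. Suppose that, on each of them, a randomized algorithm outputs with probability at least $1/2$ a labeling that agrees with the center's preferred label on at least $2N/3$ datapoints. Then in the worst case it makes at least*

$$\tfrac13\exp\big(\kappa^2N/8192\big)$$

*queries. If $\kappa^2N\ge1024$, the same bound holds for estimating all entries of $c$ to within $1/N$.*

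Take $K=2$, $\operatorname{osc}V\le N$ and accuracy $1/N$. By Theorems 4.3 and 6.1, polynomially many queries suffice if and only if $\kappa=O(\sqrt{\log N/N})$. The obstruction also persists when $V$ is known explicitly.

**Theorem 6.2.** *Fix $\beta\in(0,1/2)$ and $K=2$. Let $V$ have curvature $N^{-1/2+\beta}$ and be given by a program that evaluates it to any requested precision in polynomial time. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm estimates the center of every such $V$ to within $\epsilon$, with probability at least $2/3$, in time polynomial in $N$, $1/\epsilon$ and the input size.*

Both proofs use the fact that a convex potential of curvature $\kappa$ can imitate, on hard labelings, a *concave* one of slope $\kappa/16$. The instances are label models with $N$ LFs, each voting on one datapoint, and a correlated log-concave prior on their accuracies.

## 7 Limitations

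The threshold is sharp for the class of all convex potentials of a given curvature. Subclasses can be easier, as the rank one quadratic case shows, and we do not know the threshold for independent Beta priors. Our guarantee for BBF needs tempering and is weak for LFs that vote on very few datapoints. HyperLM's own plausible set has hard walls and need not be convex, so our theorems do not cover it. The constants in the two exponents are far apart, and we have not run experiments.

## A Appendix Overview

- Section B proves the covariance bound (Lemma 4.2).
- Section C deduces fast mixing (Theorem 4.3).
- Section D proves the statistical guarantees (Theorem 5.1).
- Section E proves the lower bounds (Theorems 6.1 and 6.2) and the sharpness of Lemma 4.2.

We use the Gibbs variational principle throughout. For a function $U$ on a finite set, with $Z_U=\sum e^{-U}$ and $\pi=e^{-U}/Z_U$, every distribution $\nu$ satisfies

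$$\mathrm{KL}(\nu\|\pi)=\log Z_U-H(\nu)+\mathbb E_\nu U\ge0.\tag{3}$$

## B The Covariance Bound (Lemma 4.2)

We first treat two classes and an even potential, and then reduce to that case.

### B.1 Even Potentials

In this subsection, $U:[-1,1]^n\to\mathbb R$ is convex and even, $\pi\propto e^{-U}$ on $\{\pm1\}^n$, and for some $\lambda>0$,

$$\tfrac12\big[U(x+e_i)+U(x-e_i)\big]\le U(x)+\lambda/2\qquad\text{whenever }x_i=0.\tag{4}$$

**Lemma B.1.** *For every $u\in\mathbb R^n$,*

$$\log\mathbb E_\pi e^{\langle u,\sigma\rangle}\le\frac12\sum_i\big(|u_i|+\lambda/2\big)^2.$$

*Proof.* Let $\nu\propto\pi e^{\langle u,\cdot\rangle}$, and let $\nu'$ be its image under $\sigma\mapsto-\sigma$. We couple $\sigma\sim\nu$ and $\sigma'\sim\nu'$ one coordinate at a time. Given both pasts, put

$$p_i=\nu(\sigma_i=1\mid\sigma_{<i}),\qquad p_i'=\nu'(\sigma'_i=1\mid\sigma'_{<i}),$$

and draw $(\sigma_i,\sigma_i')$ with these marginals so that they differ with probability $|p_i-p_i'|$. Let

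$$r_i=\Pr(\sigma_i\ne\sigma_i')=\mathbb E|p_i-p_i'|.$$

Define $X\in\{\pm1\}^n$ by setting each $X_i$ to $\sigma_i$ or $\sigma_i'$ according to an independent fair coin.

*Entropy.* Given $(\sigma_{<i},\sigma'_{<i},X_{<i})$, we have $X_i=1$ with probability $(p_i+p_i')/2$. The binary entropy $h$ satisfies $h''\le-4$, so

$$h\Big(\frac{p+p'}2\Big)\ge\frac{h(p)+h(p')}2+\frac{(p-p')^2}2.$$

The chain rule gives $\sum_i\mathbb Eh(p_i)=H(\nu)=H(\nu')=\sum_i\mathbb Eh(p_i')$. Since conditioning reduces entropy, Jensen's inequality yields

$$H(X)\ge\sum_i\mathbb E\,h\Big(\frac{p_i+p_i'}2\Big)\ge H(\nu)+\frac12\sum_ir_i^2.\tag{5}$$

*Potential.* Condition on $(\sigma,\sigma')$ and let $m=(\sigma+\sigma')/2$. Then $X$ is obtained from $m$ by replacing each zero coordinate with an independent uniform sign. Applying (4) once for each such coordinate gives

$$\mathbb E[U(X)\mid\sigma,\sigma']\le U(m)+\frac\lambda2\,\big|\{i:\sigma_i\ne\sigma_i'\}\big|.$$

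By convexity $U(m)\le[U(\sigma)+U(\sigma')]/2$, and by evenness $\mathbb EU(\sigma')=\mathbb E_\nu U$. Hence

$$\mathbb EU(X)\le\mathbb E_\nu U+\frac\lambda2\sum_ir_i.\tag{6}$$

*Conclusion.* By (3), $\log Z_U\ge H(X)-\mathbb EU(X)$. Substituting (5) and (6), and using (3) for $\nu$, we get

$$\mathrm{KL}(\nu\|\pi)\ge\frac12\sum_i(r_i^2-\lambda r_i).$$

Also $|\mathbb E\sigma_i|=\frac12|\mathbb E\sigma_i-\mathbb E\sigma_i'|\le r_i$. Therefore

$$\log\mathbb E_\pi e^{\langle u,\sigma\rangle}=\mathbb E_\nu\langle u,\sigma\rangle-\mathrm{KL}(\nu\|\pi)\le\sum_i\Big[\big(|u_i|+\tfrac\lambda2\big)r_i-\tfrac12r_i^2\Big].$$

Maximizing each term over $r_i$ proves the claim. $\square$

**Lemma B.2.** *With $s=\lambda\sqrt n/2$, every $u\in\mathbb R^n$ satisfies*

$$\mathbb E_\pi\langle u,\sigma\rangle^2\le(1+12s^{2/3}+8s^2)\,\|u\|^2.$$

*Proof.* Take $\|u\|=1$ and write $v=\mathbb E_\pi\langle u,\sigma\rangle^2$. The measure $\pi$ is symmetric and $y\mapsto\cosh(t\sqrt y)$ is convex. So for $t>0$, Jensen's inequality, Lemma B.1 and the triangle inequality give

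$$\cosh(t\sqrt v)\le\mathbb E_\pi e^{t\langle u,\sigma\rangle}\le e^{(t+s)^2/2}.$$

If $s\ge1$, take $t=s$. Then $s\sqrt v\le2s^2+\log2$, so $v\le8s^2$.

If $s<1$, take $t=s^{1/3}$. Then $y=(t+s)^2/2$ satisfies $y\le t^2/2+3t^4/2\le2t^2\le2$. On $[0,2]$ we have $e^y\le1+y+1.1y^2$. Thus

$$1+\frac{t^2v}2\le1+\frac{t^2}2+6t^4,$$

which gives $v\le1+12s^{2/3}$. $\square$

### B.2 General Potentials

*Proof of Lemma 4.2.* Draw $z,z'$ independently from $\mu$ and condition on all the unordered pairs $\{z_i,z_i'\}$. This fixes $m=(z+z')/2$ and the set $D$ of datapoints where the two labels differ.

For $i\in D$, call the two labels $j_i<j_i'$ and put $f_i=e_{ij_i}-e_{ij_i'}$. Let $\sigma_i=1$ if $z_i=j_i$, and $\sigma_i=-1$ otherwise. The conditional law of $\sigma\in\{\pm1\}^D$ is proportional to $e^{-U}$, where

$$U(x)=V\Big(m+\frac12\sum_{i\in D}x_if_i\Big)+V\Big(m-\frac12\sum_{i\in D}x_if_i\Big).$$

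This function is convex and even on $[-1,1]^D$. Curvature gives $V(g+f_i/2)+V(g-f_i/2)-2V(g)\le\kappa/4$ for each of its two terms, so (4) holds with $\lambda=\kappa/2$. In Lemma B.2 we then have $s^2\le\kappa^2N/16$, whence $12s^{2/3}+8s^2\le\psi_N$.

Let $\varphi(z)=\sum_i\varphi_i(z_i)$ and $u_i=\varphi_i(j_i)-\varphi_i(j_i')$ for $i\in D$. Then $\varphi(z)-\varphi(z')=\langle u,\sigma\rangle$, and $u$ is fixed by the conditioning. Applying Lemma B.2 and averaging,

$$\operatorname{Var}_\mu\varphi=\tfrac12\mathbb E\langle u,\sigma\rangle^2\le\tfrac12(1+\psi_N)\,\mathbb E\|u\|^2=(1+\psi_N)\sum_i\operatorname{Var}_\mu\varphi_i(z_i).\qquad\square$$

## C Fast Mixing (Theorem 4.3)

**Lemma C.1.** *If $V$ has curvature $\kappa$, then every distribution $\nu$ on $[K]^N$, with marginals $\nu_i$, satisfies*

$$\sum_i\mathrm{KL}(\nu_i\|c_i)\le(1+\psi_N)\,\mathrm{KL}(\nu\|\mu).$$

*Proof.* Put $\alpha=1/(1+\psi_N)$. For $x\in(0,\infty)^{NK}$, define

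$$\Phi(x)=\log\mathbb E_\mu\prod_ix_{iz_i}^\alpha,\qquad\mu_x(z)\propto\mu(z)\prod_ix_{iz_i}^\alpha.$$

The measure $\mu_x$ is the posterior of $V$ plus a linear function, so Lemma 4.2 applies to it. Fix a direction $y$ and set $\varphi_i(j)=y_{ij}/x_{ij}$. The second derivative of $\Phi$ at $x$ in direction $y$ is

$$\alpha^2\operatorname{Var}_{\mu_x}\Big(\sum_i\varphi_i(z_i)\Big)-\alpha\sum_i\mathbb E_{\mu_x}\varphi_i(z_i)^2\le0.$$

So $\Phi$ is concave and lies below its tangent plane at the all-ones vector:

$$\Phi(x)\le\alpha\sum_{i,j}c_{ij}(x_{ij}-1).$$

By continuity this extends to $x\ge0$. For $x_{ij}=\nu_i(j)/c_{ij}$ the right side is $0$. The variational formula for KL divergence now gives

$$\mathrm{KL}(\nu\|\mu)\ge\mathbb E_\nu\log\prod_ix_{iz_i}^\alpha-\Phi(x)\ge\alpha\sum_i\mathrm{KL}(\nu_i\|c_i).\qquad\square$$

*Proof of Theorem 4.3.* Fix a distribution $\nu$. For $T\subseteq[N]$, let

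$$D(T)=\mathbb E_{z\sim\nu}\,\mathrm{KL}\big(\nu(\cdot\mid z_{T^c})\,\big\|\,\mu(\cdot\mid z_{T^c})\big),$$

and let $D_n$ be the average of $D(T)$ over all sets of size $n$. In particular, $D_N=\mathrm{KL}(\nu\|\mu)$.

Suppose $|T|=n\ge2$. For $i\in T$, the chain rule says that $D(T)-D(T\setminus\{i\})$ is the expected divergence between the two conditional marginals of $z_i$ given $z_{T^c}$. Each $\mu(\cdot\mid z_{T^c})$ is a posterior of curvature $\kappa$ on $n$ datapoints. Lemma C.1 therefore gives

$$\sum_{i\in T}\big[D(T)-D(T\setminus\{i\})\big]\le(1+\psi_n)D(T).$$

Averaging over $T$,

$$D_{n-1}\ge\frac{n-1}{n}\Big(1-\frac{\psi_n}{n-1}\Big)D_n.$$

For $n\ge2$ and $\kappa\le1/100$,

$$\frac{\psi_n}{n-1}\le10\kappa^{2/3}n^{-2/3}+2\kappa^2\le\frac12.$$

The sum of these ratios over $2\le n\le N$ is at most $30(\kappa^2N)^{1/3}+2\kappa^2N$. Since $1-y\ge e^{-2y}$ on $[0,1/2]$, multiplying the inequalities gives

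$$D_1\ge\frac{D_N}{\Gamma N}.$$

Redrawing label $i$ lowers the divergence from $\mu$ by exactly $D(\{i\})$. By convexity of KL divergence, one Gibbs step lowers it by at least $D_1$, and so multiplies it by at most $1-1/(\Gamma N)$. The initial divergence from a starting point $z^0$ is $-\log\mu(z^0)\le N\log K+\operatorname{osc}V$. This proves the first claim.

For the second, run the chain until the divergence is at most $\epsilon^2/2$. By Pinsker's inequality, each marginal probability is then within $\epsilon/2$ of the corresponding entry of $c$. Average $\lceil2\epsilon^{-2}\log(2NK/\delta)\rceil$ independent runs, and apply Hoeffding's inequality with a union bound over the entries. $\square$

## D The Statistical Guarantees (Theorem 5.1)

*Proof.* Let $z\sim\mu$, and let $z^{ij}$ be $z$ with its $i$th label changed to $j$. We have

$$c_{ij}=\mathbb E\,\mu(j\mid z_{-i}),\qquad\mu(j\mid z_{-i})=\mu(z_i\mid z_{-i})\,e^{V(z)-V(z^{ij})}.$$

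Jensen's inequality, followed by the curvature bound, gives

$$-\log c_{ij}\le H(z_i\mid z_{-i})+\mathbb E\big[V(z^{ij})-V(z)\big]\le H(z_i\mid z_{-i})+\mathbb E\langle\nabla V(z),z^{ij}-z\rangle+\frac\kappa2.$$

Multiply by $\eta_{ij}$ and sum. We have $\sum_{i,j}\eta_{ij}(z^{ij}-z)=\eta-z$ and $\sum_iH(z_i\mid z_{-i})\le H(\mu)$. Convexity of $V$ then yields

$$\ell(\eta,c)\le H(\mu)+\mathbb E\langle\nabla V(z),\eta-z\rangle+\frac{\kappa N}2\le H(\mu)-\mathbb EV(z)+V(\eta)+\frac{\kappa N}2.$$

Since $H(\mu)-\mathbb EV(z)=\log Z$, this is (2).

For any soft labeling $g$, we have $\sum_ze^{-\ell(z,g)}=1=\sum_z\mu(z)$. So some hard labeling has $e^{-\ell(z,g)}\le\mu(z)$, that is, $\ell(z,g)-V(z)\ge\log Z$. Together with (2), this proves claim 1.

Subadditivity of entropy and convexity of $V$ give

$$\log Z=H(\mu)-\mathbb EV(z)\le H(c)-V(c)\le H(\hat g)-V(\hat g).$$

The first inequality, substituted in (2), proves claim 2. The second, with $\eta=\hat g$, proves claim 3. $\square$

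## E The Lower Bounds

Throughout this section $K=2$. We describe a soft labeling by $x\in[-1,1]^N$, where $x_i=g_{i1}-g_{i2}$. Hard labelings are sign vectors, and a flip direction is $\pm2e_i$.

### E.1 A Convex Potential Can Imitate a Concave One

**Lemma E.1.** *Let $a>0$, and let $R:[-1,1]^N\to\mathbb R$ be concave with $|R(m)-R(m')|\le a\|m-m'\|_1$. Then*

$$V_R(x)=\max_{m\in[-1,1]^N}\Big[2a\langle m,x\rangle-\frac a2\|m\|^2+R(m)\Big]$$

*has curvature $16a$, and $V_R(z)=3aN/2+R(z)$ for every $z\in\{\pm1\}^N$.*

*Proof.* $V_R(x)$ is the convex conjugate of an $a$-strongly convex function, evaluated at $2ax$. It is therefore convex, with a $4a$-Lipschitz gradient. Flip directions have length $2$, so the curvature is $16a$.

Now let $x=z$ be a sign vector, and note that $|z_i-m_i|=1-m_iz_i$. The objective at $m=z$ exceeds the objective at any other $m$ by at least

$$\sum_i(1-m_iz_i)\Big[2a-\frac a2(1+m_iz_i)-a\Big]\ge0.$$

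So $m=z$ is a maximizer, and its value is $3aN/2+R(z)$. $\square$

*Remark E.2.* Take $a=\kappa/16$ and $R(m)=-\log\cosh(a\sum_im_i)$. The posterior is an equal mixture of two product measures with means $\pm\tanh a$. Hence $\operatorname{Var}(\sum_iz_i)\ge N^2\tanh^2a$, while $\sum_i\operatorname{Var}(z_i)=N$. For $\kappa\le1$, the term $\kappa^2N$ in Lemma 4.2 is thus necessary up to a constant.

Below we use that $\log\cosh a\ge a^2/2-a^4/12\ge0.47a^2$ for $0\le a\le1/2$.

### E.2 Proof of Theorem 6.1

Put $a=\kappa/16$ and $\tau=aN/4$. For $s\in\{\pm1\}^N$, let

$$R_s(m)=-a\big(\langle s,m\rangle-\tau\big)_+.$$

By Lemma E.1, $V_s:=V_{R_s}$ has curvature $\kappa$ and $\operatorname{osc}V_s\le N$. Its posterior is proportional to $w(z)=\exp\big(a(\langle s,z\rangle-\tau)_+\big)$.

*The center reveals $s$.* By symmetry, $\mathbb E_\mu[s_iz_i]$ has the same value $\theta$ for every $i$. Write $\mathbb E_0$ for expectation over uniform $z$. We have $\mathbb E_0\langle s,z\rangle=0$, and $w(z)>1$ only when $\langle s,z\rangle>\tau$. Therefore

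$$N\theta=\frac{\mathbb E_0[(w-1)\langle s,z\rangle]}{\mathbb E_0w}\ge\tau\Big(1-\frac1{\mathbb E_0w}\Big)>0.$$

So the center's preferred labels are exactly $s$.

If $\kappa^2N\ge1024$, then $a^2N\ge4$ and

$$\mathbb E_0w\ge(\cosh a)^Ne^{-a\tau}\ge e^{a^2N/5}\ge2.$$

Then $\theta\ge a/8$, so each entry of $c$ is at distance at least $\kappa/256>1/N$ from $1/2$. An estimate accurate to $1/N$ determines $s$, and the second claim of the theorem reduces to the first.

*Queries rarely reveal anything.* Let $V_0$ be the potential for $R=0$. Its maximizer $m_0(x)$ is $2x$ clipped coordinatewise to $[-1,1]$, which is continuous in $x$. Since $R_s\le0$, we have $V_s\le V_0$, with equality wherever $R_s(m_0(x))=0$. Thus, if $\langle s,m_0(x)\rangle<\tau$, the potentials $V_s$ and $V_0$ agree near $x$ and give the same answer to a query at $x$.

For fixed $x$ and uniform $s$, Hoeffding's inequality gives

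$$\Pr\big(\langle s,m_0(x)\rangle\ge\tau\big)\le e^{-\tau^2/(2N)}=e^{-\kappa^2N/8192}.$$

Consider an algorithm that makes at most $Q$ queries on every $V_s$. Fix its random bits and run it on $V_0$, stopping it if it attempts more than $Q$ queries. Its queries and its output, if any, do not depend on $s$.

Except with probability $Qe^{-\kappa^2N/8192}$ over uniform $s$, the run on $V_s$ is identical. A fixed output agrees with $s$ in at least $2N/3$ places with probability at most $e^{-N/18}\le1/6$. Averaging over the random bits, success probability $1/2$ forces

$$\tfrac12\le Qe^{-\kappa^2N/8192}+\tfrac16.\qquad\square$$

### E.3 Proof of Theorem 6.2

We reduce from Max-Cut. Take a graph with $n\ge2$ vertices and edge set $E\neq\emptyset$, and orient its edges arbitrarily. For an integer $q\ge2$, put $a=1/q$ and $B=3nq^2$. Give each edge $e$ its own block of $B$ datapoints, so that $N=B|E|$.

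Let $M_e(m)$ be the sum of $m$ over block $e$. For a vertex $u$, let $F_u(m)$ be the sum of $M_e(m)$ over edges leaving $u$, minus the sum over edges entering $u$. Define

$$R(m)=-\sum_u\log\Big(2\cosh\frac{aF_u(m)}2\Big).$$

This function is concave. Each coordinate appears in two terms, so $R$ satisfies the Lipschitz condition of Lemma E.1.

The potential $V_R$ has curvature $\kappa=16/q$, and it can be evaluated in polynomial time by concave maximization. Since $\kappa^2N=768n|E|$, a polynomially large $q$ ensures $\kappa\le N^{-1/2+\beta}$.

The posterior of $V_R$ is the $z$-marginal of the joint law

$$P(z,\sigma)\propto\exp\Big(\frac a2\sum_{e=(u,v)}(\sigma_u-\sigma_v)M_e(z)\Big),\qquad\sigma\in\{\pm1\}^n.$$

Given $z$, the signs $\sigma_u$ are independent and easy to sample. The $\sigma$-marginal is proportional to $(\cosh a)^{B\cdot\mathrm{cut}(\sigma)}$, and

$$(\cosh a)^B\ge e^{1.41n}\ge4^n.$$

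So $\sigma$ is a maximum cut with probability at least $1-2^{-n}\ge3/4$.

Suppose that centers could be estimated as in the theorem. Taking medians makes the failure probability as small as we like. Fixing some labels leaves an instance on $N'\le N$ datapoints with curvature $\kappa\le(N')^{-1/2+\beta}$, to which the algorithm still applies.

We can therefore draw the labels one at a time, estimating each conditional probability to within $1/(100N)$. This samples $z$ to within total variation distance $1/20$. Drawing $\sigma$ given $z$ then yields a maximum cut with probability greater than $2/3$. Since the size of a cut can be checked, $\mathrm{NP}=\mathrm{RP}$. $\square$
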